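# The Price of Stepwise Budgeted Rejection Sampling for Every $f$-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Budgeted Rejection Sampling (OBRS) minimizes all $f$-divergences at once when a sample is generated in one step. We determine how much of this optimality survives when a sequence is generated token by token, with a budget at each step. First, we prove that stepwise OBRS is exactly minimax among samplers with bounded lookahead, for all $f$ simultaneously. Second, we characterize the divergences for which it stays within a constant factor of the best sampler with unlimited lookahead. The factor is $1$ only for the forward Kullback-Leibler divergence. It is $1/\alpha$ for the $\alpha$-divergences with $0<\alpha<1$, and $2$ for the GAN divergence. In total variation, an optimal error $\varepsilon\le1/2$ becomes exactly $\frac\varepsilon2(3+\ln\frac1{2\varepsilon})$ in the worst case.

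## 1 INTRODUCTION

Rejection sampling brings the distribution $\widehat P$ of a generator closer to a target $P$ by discarding some of its outputs (Azadi et al., 2019). Verine et al. (2024) showed that, for a budget of $K$ draws on average, one acceptance function is optimal for every $f$-divergence. They called the method OBRS, and proposed rejection at intermediate generation steps as future work.

Rejection has since been applied to diffusion transitions (Na et al., 2024), and OBRS itself to next-token distributions (Chen et al., 2026). However, the optimality theorem covers a single step. A sampler that knows the future can spend spare budget on distorting an early step, so as to offset errors that will be forced on it later. Knowing the future is expensive, which leads to our first question.

**Question 1.** *Can a sampler that looks a bounded number of steps ahead have a better guarantee than stepwise OBRS?*

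The value of knowing the future may also depend on how the error is measured.

**Question 2.** *For which $f$-divergences is stepwise OBRS within a constant factor of optimal, and what is the factor?*

We answer both questions, with the following contributions:

- We construct three-token instances showing that no sampler with bounded lookahead improves on the worst case of stepwise OBRS, for any $f$ and at any error level (Theorem 1).
- We give a necessary and sufficient condition on $f$ for a constant factor (Theorem 2), and compute the factor for the standard divergences (Theorem 3 and Table 1).
- We find the exact worst case in total variation (Theorem 4). Multiplying the budget by $1+\eta$ reduces the factor from infinity to $(\frac12+o(1))\ln\frac1\eta$, and no further (Theorem 5).

**Notation:** $\Sigma$ is a finite alphabet and $\mathcal X=\Sigma^T$. The next-token distribution of $P$ after a prefix $h$ is $P(\cdot\mid h)$. We write $\lesssim$ for an inequality up to a constant that depends only on $f$.

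## 2 BACKGROUND

### 2.1 $f$-divergences

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Define
$$\mathcal D_f(P\Vert R)=\sum_x R(x)\,f\big(P(x)/R(x)\big).$$
Zero probabilities are handled as usual, through $f(0)=\lim_{u\to0}f(u)$ and $f'(\infty)=\lim_{u\to\infty}f(u)/u$. Subtracting a supporting line at $1$ does not change $\mathcal D_f$, so we assume $f\ge0$. We use that $\mathcal D_f$ is jointly convex, is lower semicontinuous, and satisfies the data processing inequality.

**Table 1:** The price $C_f$, which is the best factor achievable with bounded lookahead.

| Divergence | $f(u)$ | $C_f$ |
|---|---|---|
| KL | $u\ln u-u+1$ | $1$ |
| $\alpha$-divergence, $0<\alpha<1$ | $\frac{1-\alpha+\alpha u-u^\alpha}{\alpha(1-\alpha)}$ | $1/\alpha$ |
| Squared Hellinger | $(\sqrt u-1)^2$ | $2$ |
| GAN (Jensen-Shannon) | $u\ln u-(u+1)\ln\frac{u+1}2$ | $2$ |
| Reverse KL | $u-1-\ln u$ | $\infty$ |
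| $\chi^2$ | $(u-1)^2$ | $\infty$ |
| Total variation (TV) | $\frac12\lvert u-1\rvert$ | $\infty$ |

### 2.2 Budgeted rejection sampling

From a proposal $\widehat p$, rejection with budget $K$ produces exactly the distributions $r\le K\widehat p$. Among them, OBRS returns
$$\widetilde p=\min(cp,\,K\widehat p),\tag{1}$$
where $c\ge1$ makes the total mass equal to one (Verine et al., 2024).

**Related sampling results:** Block and Polyanskiy (2023), Shin et al. (2026) and Kurennoy et al. (2026) give minimax bounds for selecting one of several independent proposals. Chen et al. (2026) use OBRS to mask tokens during training, and prove optimality for one token. Na et al. (2024) analyze their sampler through the KL chain rule. We compare samplers on the whole sequence, under any $f$-divergence.

### 2.3 Zigzag martingales

A *zigzag* is a martingale $(u,v)$ in $(0,\infty)^2$ that starts at $(1,1)$ and makes a bounded number of moves. Each move has two outcomes and changes at most one coordinate. "Move $u$ to $\{a,b\}$" denotes the mean-preserving move with these outcomes. We write $(U,V)$ for the final position. The product $uv$ is also a martingale. By Jensen's inequality,
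$$\mathbb E\,H(U,V)\le H(1,1)\tag{2}$$
whenever $H$ is *biconcave*, that is, concave in each variable separately.

**Related inequalities:** Zigzags and the method (2) are due to Burkholder (1984); see also Aumann and Hart (1986). Sharp weak-type, $L^p$ and $L\log L$ bounds for martingale transforms were proved by Burkholder (1979), Choi (1992) and Osękowski (2008). The functions $H_I$ in Appendix C adapt Burkholder's weak-type function. Staircase constructions are a classical way to disprove $L^1$ bounds (see Conti et al., 2005). The Hellinger upper bound for zigzags is essentially the Pythagorean lemma of Bar-Yossef et al. (2004), and the KL upper bound is the chain rule.

## 3 MINIMAX OPTIMALITY OF STEPWISE OBRS

### 3.1 Samplers with lookahead

Fix $K>1$. An *instance* consists of $\Sigma$, $T$, and two distributions $P,\widehat P$ with full support on $\Sigma^T$. A distribution $R$ is *feasible* if
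$$R(\cdot\mid h)\le K\widehat P(\cdot\mid h)\quad\text{for every prefix }h.$$
These are the distributions obtained by redrawing each token until it is accepted, with at most $K$ expected draws at every prefix. Let $\mathrm{opt}_f$ be the minimum of $\mathcal D_f(P\Vert R)$ over feasible $R$. *Stepwise OBRS* applies (1) at every prefix, and we denote its output distribution by $\widetilde P$.

A *sampler* assigns a feasible distribution $A$ to every instance. It has *lookahead* $\ell$ if $A(\cdot\mid h)$ depends on $P$ and $\widehat P$ only through their conditionals at words that extend some prefix of $h$ by at most $\ell$ tokens. It may be designed for a particular $f$, and may use memory, randomness and unlimited computation. Stepwise OBRS has lookahead $0$.

### 3.2 The exact worst case

The *gain* of a zigzag is $\mathbb Ef(U)$, and its *cost* is $\mathbb E[Vf(U/V)]$. Let $\Gamma_f(\varepsilon)$ be the supremum of the gain over zigzags of cost less than $\varepsilon$.

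**Theorem 1 (Minimax Optimality).** *For every $f$, $K>1$, $\ell\ge0$ and $\varepsilon>0$,*
$$\sup_{\mathrm{opt}_f<\varepsilon}\mathcal D_f(P\Vert\widetilde P)\;=\;\inf_{A}\ \sup_{\mathrm{opt}_f<\varepsilon}\mathcal D_f(P\Vert A)\;=\;\Gamma_f(\varepsilon).$$
*The suprema range over instances, and the infimum over samplers with lookahead $\ell$. The lower bound already holds with $|\Sigma|=3$.*

The proof is in Appendix A. We draw three consequences.

- One sampler, which knows neither $f$ nor $\varepsilon$, is minimax for all of them.
- The worst case does not depend on $K$ or $\ell$.
- The best $C$ for which a sampler with bounded lookahead guarantees $\mathcal D_f(P\Vert A)\le C\,\mathrm{opt}_f$ is the best $C$ such that $\text{gain}\le C\cdot\text{cost}$ for all zigzags. We call it the *price* $C_f$.

## 4 THE PRICE OF EACH DIVERGENCE

### 4.1 Divergences with a finite price

Put $\kappa(u)=f(u)/u$ and $\Phi(s)=f(1-s)+f(1+s)$.

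**Theorem 2 (Characterization).** *The price $C_f$ is finite if and only if, for some $c>1$:*

1. *$f(0)<\infty$;*
2. *$\kappa(LN)\le c\,(\kappa(N)+L)$ for all $L,N\ge2$;*
3. *for all $0<s\le1/4$,*
$$0<\Phi(3s)\le c\min\{f(1-s),f(1+s)\}\qquad\text{and}\qquad\Phi(s/c)\le\frac{\Phi(s)}{2c}.$$

Each condition excludes a familiar divergence.

- Condition 1 excludes the reverse KL and the symmetrized KL.
- Condition 2 excludes $\chi^2$ and all $\alpha$-divergences with $\alpha>1$. If $f(u)=u\exp((\ln u)^\beta)$ for large $u$, it holds exactly when $\beta\le1/2$.
- Condition 3 excludes TV and the precision-recall divergences. It asks that $f$ be comparable on the two sides of $1$ and satisfy there the $\Delta_2$ and $\nabla_2$ conditions of Orlicz space theory.

**Theorem 3 (Exact Prices).** *We have $C_f=1$ if and only if $\mathcal D_f$ is a multiple of the KL divergence. The $\alpha$-divergence with $0<\alpha<1$ has price $1/\alpha$. The GAN divergence has price $2$.*

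Both theorems are proved in Appendix B.

### 4.2 Total variation

The price of TV is infinite, but its worst case has a closed form.

**Theorem 4 (Exact Loss in TV).**
$$\Gamma_{\mathrm{TV}}(\varepsilon)=\begin{cases}\dfrac\varepsilon2\Big(3+\ln\dfrac1{2\varepsilon}\Big)&\text{if }0<\varepsilon\le1/2,\\[6pt]2\varepsilon-\varepsilon^2&\text{if }1/2\le\varepsilon\le1.\end{cases}$$

The loss is visible on short sequences. At any even length $T$, no sampler with lookahead $0$ guarantees a factor below $(T+2)/4$ (Appendix C.1). A slightly larger budget restores a factor that does not depend on $T$.

**Theorem 5 (Extra Budget).** *Give the sampler the budget $(1+\eta)K$, and keep $\mathrm{opt}_{\mathrm{TV}}$ at budget $K$. Then stepwise OBRS satisfies*
$$\mathrm{TV}(P,\widetilde P)\le\Big(5+\tfrac12\ln\big(1+\tfrac1\eta\big)\Big)\,\mathrm{opt}_{\mathrm{TV}}.$$
*As $\eta\to0$, no sampler with bounded lookahead guarantees a factor below $(\frac12-o(1))\ln\frac1\eta$.*

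## 5 CONCLUSION AND FUTURE WORKS

On sequences, OBRS remains optimal on every instance only for the KL divergence, while it is minimax for every $f$-divergence. Our bounds concern the distribution of the whole sequence, with a separate budget at each step. It remains open what happens when budget can be moved between steps, when accepted tokens can be withdrawn, or when only the last state is evaluated, as in diffusion models.

## References

Aumann, R. and Hart, S. (1986). Bi-convexity and bi-martingales. *Israel J. Math.* 54.

Azadi, S., Olsson, C., Darrell, T., Goodfellow, I., and Odena, A. (2019). Discriminator rejection sampling. *ICLR*.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68.

Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.

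Burkholder, D. L. (1979). A sharp inequality for martingale transforms. *Ann. Probab.* 7.

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* 12.

Burkholder, D. L., Davis, B., and Gundy, R. (1972). Integral inequalities for convex functions of operators on martingales. *Sixth Berkeley Symposium*.

Chen, Z., Liu, H., Zhou, Y., Zheng, H., and Chen, B. (2026). Jackpot: Optimal budgeted rejection sampling for extreme actor-policy mismatch reinforcement learning. arXiv:2602.06107.

Choi, K. P. (1992). A sharp inequality for martingale transforms and the unconditional basis constant of a monotone basis in $L^p(0,1)$. *Trans. AMS* 330.

Conti, S., Faraco, D., and Maggi, F. (2005). A new approach to counterexamples to $L^1$ estimates. *Arch. Ration. Mech. Anal.* 175.

Kurennoy, A., Yarullin, R., and Reid, F. (2026). Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

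Na, B., Kim, Y., Park, M., Shin, D., Kang, W., and Moon, I.-C. (2024). Diffusion rejection sampling. *ICML*.

Osękowski, A. (2008). Sharp LlogL inequalities for differentially subordinated martingales and harmonic functions. *Illinois J. Math.* 52.

Shin, S., Pang, J., and Jun, K.-S. (2026). Uniform Race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

Verine, A., Pydi, M. S., Negrevergne, B., and Chevaleyre, Y. (2024). Optimal budgeted rejection sampling for generative models. *AISTATS*. arXiv:2311.00460.

# Supplementary Materials

## A Proof for Theorem 1

### A.1 Upper bound

Suppose that a word is revealed through a binary tree of yes/no questions. A *hybrid* of $P$ and $R$ is a distribution $S$ that uses, at each node of the tree, the conditional probability of either $P$ or $R$.

Assume $P$ and $R$ have full support. Under $S$, the ratios of node probabilities $(P/S,R/S)$ form a zigzag. Its gain is $\mathcal D_f(P\Vert S)$ and its cost is $\mathcal D_f(P\Vert R)$.

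**Lemma 1.** *If $R$ is feasible and has full support, then $\widetilde P$ is a mixture of hybrids of $P$ and $R$.*

*Proof.* Fix a prefix, with conditionals $p,\widehat p,\widetilde p,r$. Sort the tokens by increasing $\widetilde p/p$, and ask of each in turn whether it is the next token. The *capped* tokens, those with $\widetilde p<cp$, come first. They satisfy $\widetilde p=K\widehat p\ge r$.

Consider the question about $x$, and let $E\ni x$ be the set of remaining tokens. If $x$ is capped, then
$$\frac{r(x)}{r(E)}\le\frac{\widetilde p(x)}{\widetilde p(E)}\le\frac{p(x)}{p(E)}.$$
The second inequality holds because $x$ minimizes $\widetilde p/p$ on $E$. For the first, $r(x)\le\widetilde p(x)$, and $r(E)\ge\widetilde p(E)$ because every removed token was capped. If $x$ is not capped, then $\widetilde p=cp$ on $E$, so the last two fractions are equal.

At every node, the conditional of $\widetilde P$ is therefore a convex combination of those of $P$ and $R$. Choose between $P$ and $R$ independently at each node, with these weights. The resulting random hybrid has mean $\widetilde P$. ∎

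If $\mathrm{opt}_f<\varepsilon$, choose a feasible $R$ with $\mathcal D_f(P\Vert R)<\varepsilon$. By mixing a little of $\widehat P(\cdot\mid h)$ into each conditional, we may assume that $R$ has full support. Lemma 1 and convexity give $\mathcal D_f(P\Vert\widetilde P)\le\Gamma_f(\varepsilon)$.

### A.2 Lower bound

Fix a zigzag of cost less than $\varepsilon$, and a sampler with lookahead $\ell$. For use in Appendix C.2, we give the sampler the budget $LK$ with $L\ge1$. Theorem 1 needs only $L=1$. A move that changes $v$ is a $v$-move, and any other is a $u$-move.

**Step 1: fair moves.** Replace each move of $v$ to $\{a,b\}$, $a<b$, by a walk with fair steps
$$\pm\min\{v-a,\ b-v,\ (K-1)a\}.$$
A bounded number of steps toward the nearer endpoint reaches that endpoint. So the walk ends in $\{a,b\}$ almost surely, with the original probabilities.

Stop the whole process if a walk lasts $m$ steps. As $m\to\infty$, the final law converges in total variation to the original one, within a fixed compact subset of $(0,\infty)^2$. Hence the gain and the cost converge. We may thus assume that every $v$-move is fair and multiplies $v$ by at most $K$.

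**Step 2: the instance.** Take $\Sigma=\{0,1,\bot\}$, and encode the outcome of each move by $0$ or $1$. After each $v$-move, insert $\ell$ *idle* steps that emit $0$. Add idle steps at the end to reach a common length.

Let $S$ be the law of the resulting word, and call the words in its support *leaves*. Put $P=US$ and $R=VS$. The gain is then $\mathcal D_f(P\Vert S)$ and the cost is $\mathcal D_f(P\Vert R)$. Define
$$\widehat P(\cdot\mid h)=\begin{cases}S(\cdot\mid h)&\text{at }v\text{-moves},\\ \frac1KS(\cdot\mid h)+(1-\frac1K)\mathbf 1_\bot&\text{at }u\text{-moves and idle steps}.\end{cases}$$
At prefixes outside the tree, let all conditionals be uniform. Then $R$ is feasible: at $v$-moves by Step 1, and at the other steps because $R(\cdot\mid h)=S(\cdot\mid h)$.

To obtain full support, mix every conditional of $P,\widehat P,R$ with the uniform distribution, with weight $\delta$. This preserves feasibility. The conditionals of $P$ and $R$ have the same supports, so $P_\delta/R_\delta$ stays in a compact subset of $(0,\infty)$. Hence $\mathcal D_f(P_\delta\Vert R_\delta)\to\mathcal D_f(P\Vert R)$, and $\mathrm{opt}_f<\varepsilon$ for small $\delta$.

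**Step 3: hiding the $v$-moves.** Independently at each $v$-move, swap the labels $0$ and $1$, together with their subtrees, with probability $1/2$. Run the sampler on the relabeled instance, undo the relabeling, and let $\bar A_\delta$ be the average output law. By convexity, some relabeling has error at least $\mathcal D_f(P_\delta\Vert\bar A_\delta)$.

At a $v$-move, $P_\delta$ and $\widehat P_\delta$ treat the two labels alike, and the next $\ell$ steps are idle. Nothing the sampler has seen up to this node depends on the swap at this node. So, under $\bar A_\delta$, each of the two children receives at most half of the node's mass.

At a $u$-move, the budget allows the child $x$ a fraction at most $LS(x\mid h)+LK\delta$ of the node's mass. At an idle step the fraction is at most $1$. Any limit point $\bar A$ of $\bar A_\delta$ as $\delta\to0$ therefore satisfies
$$\bar A(w)\le L^{N(w)}S(w)\quad\text{for every leaf }w,\tag{3}$$
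where $N(w)$ counts the $u$-moves in $w$. By lower semicontinuity, the worst-case error is at least $\mathcal D_f(P\Vert\bar A)$.

**Step 4: conclusion.** Let $L=1$. Consider the channel that fixes the leaves and sends every other word to a leaf $w$ with probability proportional to $S(w)-\bar A(w)$. (If $\bar A=S$, no channel is needed.) It maps $P$ to $P$ and $\bar A$ to $S$. By data processing, $\mathcal D_f(P\Vert\bar A)\ge\mathcal D_f(P\Vert S)$, which is the gain. Taking the supremum over zigzags completes the proof. ∎

## B Proofs for Section 4.1

### B.1 A staircase

Fix $\rho>1$ and $s_j=\rho^js_0$ with $0<s_0\le s_n<1$. Move $u$, then $v$, to $\{1-s_0,1+s_0\}$. From then on, stop as soon as $u=v$.

For $j<n$, *stage $j$* starts from $(1-\sigma s_j,\,1+\sigma s_j)$ with $\sigma=\pm1$, and makes two moves:

- Move $v$ to $\{1-\sigma s_j,\ 1+\sigma s_{j+1}\}$. The process survives with probability $2/(1+\rho)$.
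- Move $u$ to $\{1+\sigma s_{j+1},\ 1-\sigma s_{j+1}\}$. It survives with probability $(1+\rho)/(2\rho)$.

Thus each of the two points $(1-\sigma s_j,1+\sigma s_j)$ is reached with probability $\rho^{-j}/4$.

The sign of $u-v$ never reverses during the stages. The second move of stage $j$ raises $|u-1|$ from $s_j$ to $s_{j+1}$ in both outcomes. Therefore
$$\mathbb E|U-V|=s_0,\qquad\mathbb E|U-1|=s_0\Big(1+n\,\frac{\rho-1}{\rho+1}\Big).\tag{4}$$

### B.2 Proof for Theorem 2: necessity

Suppose $C=C_f<\infty$. Note that $f$ is monotone on each side of $1$, that $\kappa$ is nondecreasing on $[1,\infty)$, and that $\Phi(s)/s$ is nondecreasing.

**Polynomial growth.** Let $L,N\ge2$. Move $v$ to $\{1/2,L\}$. If $v=L$, which has probability $\pi=1/(2L-1)$, move $u$ to $\{1/2,LN\}$. The gain is at least $\pi\kappa(LN)/2$. The cost is at most $f(2)/2+\pi[\kappa(N)+Lf(\frac1{2L})]$. Hence
$$\kappa(LN)\le2C\big[\kappa(N)+Lf(\tfrac1{2L})+Lf(2)\big].\tag{5}$$

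Next let $z\le1$. Move $v$ to $\{1/2,3/2\}$ and, if $v=1/2$, move $u$ to $\{z/2,2\}$. This gives
$$f(z/2)\le4C\,[f(z)+f(4)+f(2/3)].$$
Iterating this bound, and (5) with $L=2$, we find $p$ such that $f(z)+\kappa(z^{-2})\lesssim z^{-p}$ for $z\le1/2$.

**Conditions 1 and 2.** Put $\delta_j=2^{-j}$ and $z_j=2^{-j(j-1)/2}$. In round $j=1,\dots,n$, starting from $(z_j,z_j)$, multiply $v$ by $\delta_j$ or $1/\delta_j$, and then do the same to $u$. Stop as soon as a factor $1/\delta_j$ occurs. This has probability $\delta_j/(1+\delta_j)$ at each move.

The outcomes that stop in round $j$ contribute at most $z_j[f(\delta_j)+\kappa(\delta_j^{-2})]$ to the cost, and these terms are summable. With probability at least $\prod_j(1+\delta_j)^{-2}\ge e^{-2}$, the process ends at $(z_{n+1},z_{n+1})$, which costs nothing. So $f(z_{n+1})$ is bounded in $n$, which is Condition 1. Condition 2 now follows from (5).

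**Condition 3.** Let $s\le1/4$, and use the staircase with $\rho=3$ and $s_n=s$. The outcomes that stop at the first move of stage $j$ contribute $3^{-j}\Phi(s_j)/8\ge\Phi(s_0)/8$ to the gain. Only the final survivors have a cost, and they satisfy $|u/v-1|\le3s$ and $v\le2$. So the cost is at most $3^{-n}\Phi(3s)/2$, and
$$n\,3^n\,\Phi(3^{-n}s)\le4C\,\Phi(3s).\tag{6}$$
In particular $\Phi(t)=o(t)$, so $f'(1)=0$.

Now let $r=1\pm s$. Move $v$ to $\{r^{-1/2},v'\}$, with $v'$ on the other side of $1$. As $v'\to1$, the first outcome has a probability $\pi$ of order $|v'-1|$, and the second costs $o(\pi)$.

From $(1,r^{-1/2})$, play $m$ rounds. In each, multiply $u$ by $r^{1/4}$ or $r^{-1/4}$, do the same to $v$, and stop if the two factors differ. Each factor has probability at least $1/3$. The ratio $u/v$ stays between $1$ and $r$, so this branch costs at most $2\pi f(r)$. Letting $v'\to1$ gives
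$$f(r^{m/4})+f(r^{-m/4})\le2C\,9^mf(r).$$
Since $f\not\equiv0$, a large $m$ shows that $f(r)>0$.

Take $m=32$. The interval between $r^{-8}$ and $r^8$ contains $[1-3s,1+3s]$, so $\Phi(3s)\lesssim f(r)$. This is the first part of Condition 3. Inserting it in (6), with $n$ a large constant, gives $3^n\Phi(3^{-n}s)\le\Phi(s)/2$. All the conditions persist when $c$ increases, so one constant serves for all. ∎

### B.3 Proof for Theorem 2: sufficiency

We use the following theorem of Burkholder, Davis and Gundy (1972). Let $\Psi\ge0$ be convex on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(2s)\le c'\Psi(s)$. For a martingale $Z$ started at $0$, put $Z^*=\max_t|Z_t|$. Then $\mathbb E\Psi(Z^*)$ and $\mathbb E\Psi\big((\sum_t(\Delta Z_t)^2)^{1/2}\big)$ agree up to factors that depend only on $c'$.

Let $\Psi=\Phi$ on $[0,1/4]$, and $\Psi(s)=\Phi(1/4)(4s)^p$ beyond, with $p\ge2$ large enough that $\Psi$ is convex. By Condition 3, $\Psi$ is doubling, and for $t\le1/4$ the ratio $\Psi(t)/t$ at least halves when $t$ is divided by $c$. Since $\Psi'(t)\le\Psi(2t)/t$, summing a geometric series gives
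$$s\int_0^s\frac{\Psi'(t)}t\,dt\lesssim\Psi(s)\qquad\text{for all }s>0.\tag{7}$$
On the square $[1/2,3/2]^2$, Condition 3 also gives
$$f(u)\lesssim\Psi(|u-1|),\qquad\Psi(|u-v|)\lesssim vf(u/v).\tag{8}$$

Take any zigzag. We may assume that it hits the boundary of the square before leaving the square. Indeed, a move to $\{a,b\}$ can be preceded by a move to $\{\max(a,\frac12),\min(b,\frac32)\}$ without changing the final law. Let $\mathcal E$ be the event that the boundary is hit. Let $\tau$ be the hitting time on $\mathcal E$, and the final time otherwise.

**Inside the square.** Let $Z$ be $u-v$ stopped at $\tau$. Doob's inequality gives
$$t\Pr(Z^*>2t)\le\mathbb E\big[|Z_\tau|;\,|Z_\tau|>t\big].$$
Integrating against $\Psi'(t)/t$, and using (7) and doubling, we get $\mathbb E\Psi(Z^*)\lesssim\mathbb E\Psi(|Z_\tau|)$.

Up to time $\tau$, the increments of $u$ and of $v$ are no larger in absolute value than those of $Z$. The cited theorem and (8) then give
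$$\mathbb E\Psi(|u_\tau-1|)+\mathbb E\Psi(|v_\tau-1|)\lesssim\mathbb E\Psi(|Z_\tau|)\lesssim\mathbb E[v_\tau f(u_\tau/v_\tau)]\le\text{cost}.$$
The last step uses the convexity of $vf(u/v)$. Consequently, both $\Pr(\mathcal E)$ and $\mathbb E[f(U);\mathcal E^c]$ are $\lesssim\text{cost}$.

**After the boundary.** For all $u,v>0$,
$$f(u)\lesssim vf(u/v)+1+u+uv.$$
For $u\le4$ this is Condition 1. For $u>4$, apply Condition 2 with $L=\max(v,2)$ and $N=\max(u/v,2)$, and multiply by $u$.

Since $1+u+uv$ is a martingale, $\mathbb E[1+U+UV;\mathcal E]\le5\Pr(\mathcal E)$. Hence $\mathbb E[f(U);\mathcal E]\lesssim\text{cost}$ as well. ∎

### B.4 Proof for Theorem 3

**KL divergence.** Zigzags with $V\equiv1$ show that $C_f\ge1$ for every $f$. For KL, the gain minus the cost is $\mathbb E[U\ln V]$, which is at most $0$ by (2).

Conversely, suppose $C_f=1$. Let $a<x<b$ be points where $f$ is differentiable, and put $d(u)=uf'(u)-f(u)$. Reach $u=x$ with positive probability. From there, move $v$ to $\{1-\theta,1+\theta\}$. If $v=1+\theta$, move $u$ to $\{a,b\}$, and call the outcome $X$.

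The gain minus the cost is a positive constant times $\theta\,[\mathbb Ed(X)-d(x)]+o(\theta)$. It must be nonpositive for both signs of $\theta$, so $\mathbb Ed(X)=d(x)$. Thus $d(u)=\beta u+\gamma$ wherever $f$ is differentiable. Integrating $(f/u)'=d/u^2$ shows that $f$ is $\beta u\ln u$ plus an affine function.

**Lower bounds.** Suppose that $f'(1)=0$, and that $f(0)$ and $f'(\infty)$ are positive and finite. Let $a<1$. Move $v$ to $\{a,1+\delta\}$ and, if $v=a$, move $u$ to $\{a,1/a\}$. As $\delta\to0$, the ratio of gain to cost tends to
$$\frac{f(a)+af(1/a)}{a^2f(a^{-2})}.$$
Letting $a\to0$ gives $C_f\ge1+f(0)/f'(\infty)$. This equals $1/\alpha$ for the $\alpha$-divergence and $2$ for the GAN divergence.

**Upper bound for $\alpha$-divergences.** Let $\varphi(v)=(1-\alpha)v$ for $v\le1$, and $\varphi(v)=v^{1-\alpha}-\alpha$ for $v\ge1$. This function is concave, nonnegative, and everywhere at least $v^{1-\alpha}-\alpha$. Applying (2) to $u^\alpha\varphi(v)$ gives
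$$\mathbb E[U^\alpha V^{1-\alpha}]-\alpha\,\mathbb EU^\alpha\le1-\alpha.$$
Equivalently, $\alpha(1-\mathbb EU^\alpha)\le1-\mathbb E[U^\alpha V^{1-\alpha}]$, which is the claim.

**Upper bound for the GAN divergence.** Let $F(u)=u\ln u-(1+u)\ln(1+u)$ and
$$g(u,v)=F(u)-2vF(u/v)=F(u)+2u\ln(1+v/u)+2v\ln(1+u/v).$$
The gain minus twice the cost is $\mathbb Eg(U,V)-g(1,1)$. Define
$$k(u)=\frac{F(u)}{2u}<0,\qquad w(u)=u(e^{-k}-1),\qquad\lambda(u)=-2\ln(1-e^k).$$
The function $g(u,\cdot)$ is concave, and its tangent at $w(u)$ is $v\mapsto v\lambda(u)$. Set
$$H(u,v)=\begin{cases}v\lambda(u)&\text{if }v\le w(u),\\ g(u,v)&\text{if }v\ge w(u).\end{cases}$$
Then $H\ge g$, and $H$ is concave in $v$. Also $H(1,1)=g(1,1)$, because $w(1)=1$. By (2), it remains to prove concavity in $u$.

The difference of the two pieces vanishes along $v=w(u)$, as does its $v$-derivative, so $H$ is $C^1$. Since $w$ is analytic and nonconstant, a horizontal line meets this curve in isolated points. It therefore suffices to treat each piece.

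*The piece $g$.* We have
$$g_{uu}=\frac1{u(1+u)}-\frac{2v}{u(u+v)},$$
which is nonpositive when $v\ge u/(1+2u)$. This covers the piece, because
$$w(u)\ge-\tfrac12F(u)=\tfrac12\ln(1+u)+\tfrac u2\ln(1+\tfrac1u)\ge\tfrac u{1+u}.$$

*The piece $v\lambda(u)$.* The sign of $\lambda''$ is that of $k''(1-e^k)+(k')^2$. Put $y=\ln(1+u)/u$, which satisfies $\frac1{1+u}\le y\le\frac1{\sqrt{1+u}}$. Then
$$k'=\frac y{2u},\qquad k''=\frac{(1+u)^{-1}-2y}{2u^2}\le-\frac y{2u^2}.$$
So it suffices to show $1-e^k\ge y/2$. This follows from
$$2k=-y-\ln(1+1/u)\le-y-\tfrac1{1+u}\le-y-y^2\le2\ln(1-y/2).\qquad∎$$

## C Proofs for Section 4.2

For TV, the gain is $\mathbb E(1-U)_+=1-\mathbb E\min(U,1)$, and the cost is $\frac12\mathbb E|U-V|=1-\mathbb E\min(U,V)$.

### C.1 Proof for Theorem 4

The claimed function is continuous and increasing. It suffices to bound the gain at cost $\varepsilon$, and to approach the bound with costs tending to $\varepsilon$.

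**Upper bound.** For an interval $I=[a,b]$, let
$$G_I(u,v)=\frac{(\min(u,v)-a)\,(b-\max(u,v))}{b-a}$$
on $I^2$, and $G_I=0$ elsewhere. Note that $0\le G_I(u,v)\le G_I(u,u)$.

The symmetric function $H_I=\min(u,v)-G_I$ is biconcave. Indeed, for $v\in I$ it is continuous and piecewise linear in $u$, with successive slopes $1$, $\frac{v-a}{b-a}$ and $0$. For $v\notin I$ it equals $\min(u,v)$. For a zigzag of cost $\varepsilon$ and any $x>0$, applying (2) to $H_I(xu,xv)$ gives
$$\mathbb E\,G_I(xU,xU)\ge\mathbb E\,G_I(xU,xV)\ge\big(G_I(x,x)-x\varepsilon\big)_+.\tag{9}$$

Define a measure $\mu$ on intervals. It gives weight $ds/(2s)$ to $[1-s,1+s]$ for $0<s<1$, and weight $2\,db/b^2$ to $[0,b]$ for $b>2$. Then
$$\int G_I(u,u)\,d\mu(I)=\min(u,1).\tag{10}$$
To check this, note that for $u\le2$ the two families contribute $(1-|u-1|)^2/4$ and $u-u^2/4$. For $u\ge2$ they contribute $0$ and $1$.

Integrating (9) and using (10), we obtain
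$$\min(x,1)-\mathbb E\min(xU,1)\le\int\min\{x\varepsilon,\,G_I(x,x)\}\,d\mu(I).\tag{11}$$
Take $x=1$. The left side is the gain, and $G_I(1,1)$ equals $s/2$ or $1-1/b$. For $\varepsilon\le1/2$ the integral is $\frac\varepsilon2+\frac\varepsilon2\ln\frac1{2\varepsilon}+\varepsilon$. For $\varepsilon\ge1/2$ it is $1-(1-\varepsilon)^2$.

**Lower bound for $\varepsilon<1/2$.** Use the staircase with $s_0=2\varepsilon$, which has cost $\varepsilon$ by (4). Add one move: from $(1+s_n,1-s_n)$, move $u$ to $\{1-s_n,b\}$. This keeps $u\ge v$, so the cost is unchanged.

That point has probability $s_0/(4s_n)$. As $b\to\infty$, the extra move therefore adds $s_0/4$ to the gain, which tends to
$$\varepsilon\Big(\frac32+n\,\frac{\rho-1}{\rho+1}\Big).$$
Let $n\to\infty$ with $s_n\to1$. Then $n\frac{\rho-1}{\rho+1}\to\frac12\ln\frac1{2\varepsilon}$, as required.

**Lower bound for $1/2\le\varepsilon<1$.** Put $b=1/(1-\varepsilon)$ and move $v$ to $\{a,b\}$. Then move $u$ to $\{a,b\}$ if $v=b$, and to $\{a,1/a\}$ if $v=a$. As $a\to0$, the cost tends to $\varepsilon$ and the gain to $\varepsilon+(1-\varepsilon)\varepsilon$. The case $\varepsilon=1$ follows by monotonicity. ∎

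**Short sequences.** With $\rho=3$ and $s_0$ small, the $v$-moves of the staircase are already fair and multiply $v$ by at most $K$. For $\ell=0$, Appendix A.2 then uses $T=2n+2$ tokens. By (4), the ratio of gain to cost is $1+n/2=(T+2)/4$.

### C.2 Proof for Theorem 5

Put $L=1+\eta$.

**Upper bound.** Let $R$ have full support and be feasible at budget $K$, and put $\varepsilon=\mathrm{TV}(P,R)$. Since $R$ is also feasible at budget $LK$, Lemma 1 applies.

Use (11) with $x=1/L$. The intervals that contain $x$ have $\mu$-measure $1+\frac12\ln(1+\frac1\eta)$. Multiplying (11) by $L$ bounds $\sum(P-LS)_+$ for each hybrid $S$. By convexity,
$$\sum(P-L\widetilde P)_+\le\varepsilon\Big(1+\tfrac12\ln\big(1+\tfrac1\eta\big)\Big).$$
Let $E$ be the set of words with $P>\widetilde P$. Comparing term by term,
$$\mathrm{TV}(P,\widetilde P)\le\sum(P-L\widetilde P)_++(1-1/L)\,P(E).$$

By (1), every word in $E$ has a step at which $p>LK\widehat p\ge Lr$. At that step, the ratio $R/P$ of prefix probabilities drops by a factor greater than $L$. So this ratio leaves $[L^{-1/2},L^{1/2}]$ at some time.

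Let $E_-$ and $E_+$ be the events that it first leaves below and above. Then $R(E_-)\le L^{-1/2}P(E_-)$ and $R(E_+)\ge L^{1/2}P(E_+)$. Since $P$ and $R$ differ by at most $\varepsilon$ on any event,
$$(1-1/L)\,P(E)\le(1-1/L)\Big(\frac\varepsilon{1-L^{-1/2}}+\frac\varepsilon{L^{1/2}-1}\Big)=\varepsilon\,(1+L^{-1/2})^2\le4\varepsilon.$$
Adding the two bounds and letting $\varepsilon$ tend to $\mathrm{opt}_{\mathrm{TV}}$ proves the claim.

**Lower bound.** Fix $\rho>1$, and take $\eta<1$ small enough that $L\le\sqrt\rho$. Use the staircase with $s_0=\eta$ and $n=\lceil\log_\rho(1/\eta)\rceil-1$. Its cost is $\eta/2$.

Its number $N$ of $u$-moves satisfies $\Pr(N\ge j+2)\le\rho^{-j}$, and Step 1 of Appendix A.2 does not increase $N$. Hence
$$\mathbb EL^N-1\le\eta\,\mathbb E[NL^{N-1}]\le c_\rho\,\eta,$$
where $c_\rho$ depends only on $\rho$. By (3),
$$\mathrm{TV}(P,\bar A)\ge\sum_{\text{leaves}}(P-L^NS)_+\ge\mathrm{TV}(P,S)-c_\rho\,\eta.$$
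By (4), any factor that the sampler guarantees is therefore at least $1+n\frac{\rho-1}{\rho+1}-2c_\rho$.

Divide by $\ln(1/\eta)$ and let $\eta\to0$. The limit is $\frac{\rho-1}{(\rho+1)\ln\rho}$, which tends to $1/2$ as $\rho\to1$. ∎
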